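# When is the Metropolis step unnecessary? Monte Carlo EM as a global maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaetan and Yao obtained a global maximizer of an incomplete-data likelihood by replacing the M-step of the Monte Carlo EM (MCEM) algorithm with a Metropolis move. We ask when this replacement is needed. Suppose that the complete-data log-likelihood is quadratic with a Hessian free of the missing data, as for a Gaussian mean with known covariance. Suppose also that the observed likelihood satisfies two tail conditions and has finitely many critical points, all nondegenerate, including a non-global local maximum. Then the unmodified MCEM algorithm, with nondecreasing unbounded numbers $m_k$ of independent imputations, converges in probability to the set of global maxima if and only if $\sum_k e^{-2Dm_k}=\infty$, where $D$ is the critical depth of the log-likelihood. This is Hajek's condition at inverse temperature $2m_k$. Conversely, every non-Gaussian regular natural exponential family yields a model, with one missing binary label, in which no such schedule succeeds on a set of data of positive probability.

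**Keywords:** Incomplete data, Monte Carlo EM, Simulated annealing, Critical depth, Characterization of the Gaussian family.

## 1 Introduction

The EM algorithm (Dempster *et al.*, 1977) climbs the likelihood $g(y;\theta)$ of an observation $y$ by working with the simpler density $f(y,z;\theta)$ of completed data. When the E-step cannot be computed, it is commonly simulated. At iteration $k$, the MCEM algorithm of Wei and Tanner (1990) draws $Z_{k,1},\ldots,Z_{k,m_k}$ independently from the conditional density $h(z|y;\theta_{k-1})$ and sets

$$\theta_k=\operatorname{argmax}_\theta\ \frac1{m_k}\sum_{j=1}^{m_k}\log f(y,Z_{k,j};\theta). \tag{1·1}$$

Throughout, a *schedule* is a deterministic, nondecreasing and unbounded sequence $(m_k)$ of positive integers.

MCEM is regarded as a local method. For this reason Gaetan and Yao (2003), hereafter [GY], replaced (1·1) by a Metropolis move. Their MEM algorithm with $m$ imputations leaves $g(y;\theta)^m d\theta$ invariant, and it reaches the global maxima under a logarithmic schedule. Yet the imputations in (1·1) already supply a noise that decreases with $m_k$. What happens if one keeps the slow schedule of [GY] and drops the Metropolis move?

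There is no evident reason for this to work. The imputation noise depends on the state, may be degenerate or lattice valued, and was not designed to preserve any distribution. We prove two results.

* For Gaussian complete data, in the sense of (3·1) and under Hypothesis 1, MCEM is a global maximizer. When there is a non-global local maximum, Theorem 1 identifies all the successful schedules. They are those of simulated annealing for $g^{2m_k}$, whereas MEM targets $g^{m_k}$. For slow enough schedules the theorem also gives the limiting law.
* No other regular natural exponential family has this property. For each of them, Theorem 2 gives an incomplete-data problem where every schedule fails, and where slow schedules go wrong with probability tending to one.

Section 2 discusses earlier work. Section 3 establishes the identity responsible for the factor 2, and Section 4 contains the convergence analysis. Section 5 treats non-Gaussian families, and Section 6 gives examples.

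## 2 Stochastic EM algorithms and annealing

**The MCEM algorithm**

Chan and Ledolter (1995) show that MCEM with a large fixed number of imputations, suitably started, comes close to a local maximizer with high probability. Fort and Moulines (2003) prove that a stabilized version converges almost surely to the stationary points, in curved exponential families, when a negative power of $m_k$ is summable. This excludes logarithmic schedules.

The idea that imputation noise can act as a temperature goes back to Celeux and Diebolt (1992), whose convergence theorem concerns local maxima. Neath (2013) and Ruth (2024) survey the theory. We know of no earlier criterion for the convergence of (1·1) to the global maximum of a multimodal likelihood.

**Annealing with replicated missing data**

The MEM algorithm and the algorithm of Doucet *et al.* (2002) both randomize the update of $\theta$ so that a power of the target becomes invariant. Global convergence is then a consequence of the design. Theorem 1 of [GY] gives a sufficient logarithmic schedule, together with the limiting weights of the global maxima.

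**Simulated annealing and parallel dynamics**

On a finite set, Hajek (1988) proved that Metropolis annealing at inverse temperatures $m_k$ succeeds if and only if $\sum_k e^{-Dm_k}=\infty$. We borrow the $L^2$ approach to annealing from Holley and Stroock (1988), and the use of two-sided capacity estimates from the theory of metastability (Bovier *et al.*, 2004).

The reversibility in Lemma 1 is the computation made by Peretto (1984) for synchronous neural networks. It does not by itself identify the limit, because the invariant measure is not the Gibbs measure of the objective. Indeed, annealing with parallel updates can select wrong states (Ferrari *et al.*, 1993).

## 3 MCEM with Gaussian complete data

In Sections 3 and 4 we assume that $0<g(y;\theta)<\infty$ and

$$\log f(y,z;\theta)=\theta\cdot T(z)-\tfrac12|\theta|^2+T_0(z),\qquad \theta\in\mathbb R^p. \tag{3·1}$$

Any quadratic complete-data log-likelihood with a negative definite Hessian not depending on $z$ has this form after a linear change of parameter.

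Let $\nu$ be the law of $T(Z)$ under $h(\cdot|y;0)$, and let $\nu_m$ be the law of the mean of $m$ independent draws from $\nu$. Put

$$B(\theta)=\log\int e^{\theta\cdot t}\nu(dt),\qquad H(\theta)=\tfrac12|\theta|^2-B(\theta).$$

Then $H=-\log g(y;\cdot)$ up to a constant. The update (1·1) is the mean of the $T(Z_{k,j})$, so its kernel is $P_{m_k}$, where

$$P_m(s,dt)=e^{m[s\cdot t-B(s)]}\nu_m(dt).$$

This law has mean $M(s)$ and covariance $F(s)/m$. Here $M(s)=\nabla B(s)=s-\nabla H(s)$ is the EM map, and $F=\nabla^2B=I-\nabla^2H$ is the fraction of missing information. Since $\nabla^2H\le I$,

$$H(M(s))\le H(s)-\tfrac12|\nabla H(s)|^2. \tag{3·2}$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on fixed levels or radii, but not on $m$ or on a number of steps. Estimates are asserted for all large $m$. As $F$ is locally bounded, Chernoff's inequality gives, uniformly for $s$ and $r\ge0$ in bounded sets,

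$$P_m(s,\{t:|t-M(s)|\ge r\})\le Ce^{-cmr^2}. \tag{3·3}$$

Define the unnormalized measures

$$\pi_m(ds)=e^{mB(s)}\nu_m(ds),\qquad \Gamma_m(ds,dt)=\pi_m(ds)P_m(s,dt).$$

**Lemma 1** *The kernel $P_m$ is reversible for $\pi_m$, and its spectrum in $L^2(\pi_m)$ lies in $[0,1]$. Moreover*

$$P_m(s,dt)=e^{m[H(s)+H(t)-|s-t|^2/2]}\,\pi_m(dt), \tag{3·4}$$

*and, for every $u\in\mathbb R^p$,*

$$\Gamma_m(ds,dt)=e^{-2mH(u)}\,e^{m(s-u)\cdot(t-u)}\,P_m(u,ds)\,P_m(u,dt). \tag{3·5}$$

*Proof.* We have $\Gamma_m(ds,dt)=e^{ms\cdot t}\nu_m(ds)\nu_m(dt)$. The function $e^{ms\cdot t}$ is a symmetric positive definite kernel, which proves the first assertion. Both identities follow by comparing densities and substituting $B(u)=|u|^2/2-H(u)$. ■

Identity (3·5) drives the analysis. If $u$ lies on the segment $[s,t]$, then $(s-u)\cdot(t-u)\le0$. A step of any length passing over $u$ is therefore charged at least the factor $e^{-2mH(u)}$, which is proportional to $g(y;u)^{2m}$.

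## 4 Convergence of the MCEM algorithm

The following is assumed throughout this section.

**Hypothesis 1**

(a) *$H$ has finitely many critical points, all nondegenerate.*

(b) *$\int e^{-\tau H(\theta)}d\theta<\infty$ for some $\tau>0$.*

(c) *For some $\bar m$, we have $|M(\theta)|^2+\operatorname{tr}F(\theta)/\bar m\le|\theta|^2$ for all large $|\theta|$.*

The tail conditions (b) and (c) are automatic when $T$ is bounded. Since $\nabla^2H\le I$, we have $H\le H(u)+1/2$ on half of the unit ball around $u$. Hence (b) implies that the sublevel sets of $H$ are compact. By (a), on any compact set $|\nabla H|$ is at least a constant times the distance to the critical points.

The *depth* of a non-global local minimum $x$ of $H$ is the least $E$ such that the component of $\{H\le H(x)+E\}$ containing $x$ also contains a lower local minimum. It exists by compactness and is positive. The *critical depth* $D$ is the largest of these depths.

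### 4·1 *Estimates for the flux across a level*

The next two bounds match up to constants. The absence of powers of $m$ is what leads to an exact criterion.

**Lemma 2** *For every $\ell$,*

$$\Gamma_m\{(s,t):\max_{[s,t]}H\ge\ell\}\le Ce^{-2m\ell}.$$

*In particular $\pi_m\{H\ge\ell\}\le Ce^{-2m\ell}$, and $\pi_m$ is finite.*

*Proof.* Put $r=m^{-1/2}$, and let $N$ be the set of points within $2r$ of $\{H\ge\ell\}$. Suppose that $v\in[s,t]$ and $H(v)\ge\ell$. The set $\{u:(s-u)\cdot(t-u)\le r^2\}$ is a closed ball of radius at least $r$ containing $v$. It therefore contains a closed ball of radius $r$ containing $v$, and this smaller ball lies in $N$.

By Fubini's theorem and (3·5), the quantity to be estimated is at most

$$Cm^{p/2}\int_N e^{-2mH(u)}q(u)\,du,$$

where $q(u)$ is the probability that $(s-u)\cdot(t-u)\le1/m$ for independent $s,t$ with law $P_m(u,\cdot)$. By Hypothesis 1(b), the region $\{H>\ell+1\}$ contributes at most $Cm^{p/2}e^{-(2m-\tau)(\ell+1)}=o(e^{-2m\ell})$.

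On the remaining compact region, write $d=|\nabla H(u)|=|M(u)-u|$. If $s$ and $t$ are both within $d/4$ of $M(u)$, then $(s-u)\cdot(t-u)\ge7d^2/16$. Thus (3·3) gives $q(u)\le Ce^{-cmd^2}$, the bound being trivial when $md^2\le16/7$.

For $u\in N$ we also have $\ell\le H(u)+2rd+2r^2$. The integrand is consequently at most

$$Ce^{-2m\ell}e^{4\sqrt m\,d-cmd^2}\le Ce^{-2m\ell}e^{-cmd^2/2}.$$

By Hypothesis 1(a), the last exponential has integral $O(m^{-p/2})$ over this region. ■

Define the Dirichlet form and a family of probability measures by

$$\mathcal E_m(\varphi)=\tfrac12\int[\varphi(s)-\varphi(t)]^2\,\Gamma_m(ds,dt),\qquad R_u(dt)=\frac{e^{-m|t-M(u)|^2/2}P_m(u,dt)}{K_m(u)},$$

where $K_m(u)$ is the normalizing constant. Jensen's inequality gives $K_m(u)\ge e^{-\operatorname{tr}F(u)/2}$.

**Lemma 3** *If $x$ and $x'$ lie in the same component of $\{H\le\ell\}$, then for every bounded measurable $\varphi$,*

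$$(R_x\varphi-R_{x'}\varphi)^2\le Ce^{2m\ell}\,\mathcal E_m(\varphi).$$

*Proof.* Let $H(u)\le\ell$ and $d=|\nabla H(u)|$. Expanding $|s+t-u-M(u)|^2\ge0$ gives

$$2(s-u)\cdot(t-u)\ge d^2-|s-M(u)|^2-|t-M(u)|^2.$$

Hence, by (3·5),

$$\mathcal E_m(\varphi)\ge c\,e^{-2m\ell+md^2/2}\operatorname{Var}_{R_u}(\varphi).$$

The density of $R_u$ with respect to $\nu_m$ is proportional to $\exp\{mu\cdot t-m|t-M(u)|^2/2\}$. Differentiation yields

$$\nabla_uR_u\varphi=m\,(I+F(u))\operatorname{Cov}_{R_u}(t,\varphi(t)).$$

Since $\int|t-M(u)|^2R_u(dt)\le C/m$, the Cauchy–Schwarz inequality gives

$$|\nabla_uR_u\varphi|\le C\sqrt m\,e^{-md^2/4}\,e^{m\ell}\,\mathcal E_m(\varphi)^{1/2}. \tag{4·1}$$

Near each of its points, $\{H\le\ell\}$ is star-shaped about that point in suitable smooth coordinates, by the implicit function theorem or the Morse lemma. So $x$ and $x'$ are joined within this set by finitely many $C^1$ arcs with nonvanishing velocity. Along such an arc, $d$ has finitely many zeros and grows at least linearly away from each. The integral of $\sqrt m\,e^{-md^2/4}$ along the arc is thus bounded. Integrating (4·1) completes the proof. ■

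### 4·2 *The chain with a fixed number of imputations*

We first show that the ascent property of EM survives in probability, uniformly in time.

**Lemma 4** *Let $\ell$ be a noncritical value of $H$. Uniformly in $n\ge0$ and $s\in\{H\le\ell\}$,*

$$P_m^n(s,\{H>\ell\})\le Ce^{-cm}.$$

*Consequently, for any schedule and any such $s$, $\Pr\{H(\theta_k)>\ell\mid\theta_j=s\}\le Ce^{-cm_j}$ for all $k\ge j$.*

*Proof.* By (3·2) and compactness, $H\circ M\le\ell-2\delta$ on $\{H\le\ell\}$ for some $\delta>0$. By (3·3), the first step lands in $\{H\le\ell-\delta\}$ except with probability $Ce^{-cm}$. On that set, (3·4) bounds its law by $e^{m(2\ell-\delta)}\pi_m$.

Invariance of $\pi_m$ preserves this bound at all later times, and Lemma 2 gives $e^{m(2\ell-\delta)}\pi_m\{H>\ell\}\le Ce^{-\delta m}$. This proves the first assertion. For the second, apply the first once for each value taken by the schedule between $j$ and $k$, and sum the geometric series. ■

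For each local minimum $x$, let the *well* $U_x$ be the closed ball of radius $\rho$ around $x$, and put $U=\bigcup_xU_x$. We take any $\rho>0$ small enough that:

* the wells are disjoint, and $\|F\|\le\lambda<1$ on each of them;
* $\max_{U_x}H<H(x)+D$;
* $\max_{U_x}H<H(x')$ for every local minimum $x'$ higher than $x$.

Then $H\ge H(x)$ and $|M(s)-x|\le\lambda|s-x|$ on $U_x$. By (3·3),

$$P_m(s,U_x^c)\le Ce^{-cm},\qquad s\in U_x. \tag{4·2}$$

**Lemma 5** *For every $\ell$, we have $P_m^n(s,U^c)\le Ce^{-cm}$ uniformly in $s\in\{H\le\ell\}$ and $n\ge m^3$. Moreover, for $s\in U_x$ and all $n\ge0$,*

$$P_m^n\Big(s,\bigcup_{x':\,H(x')\le H(x)}U_{x'}\Big)\ge1-Ce^{-cm}. \tag{4·3}$$

*Proof.* We may take $\ell$ noncritical. By Lemma 4, it suffices to prove the first assertion for $n=m^3$.

Let $z$ be a critical point that is not a minimum. Then $F(z)$ has an eigenvalue above 1 and none equal to 1. Let the symmetric matrix $Q$ act as $1$ on the eigenspaces with eigenvalue above 1, and as $-\varepsilon$ on the others. Choose $\varepsilon>0$ so that $\operatorname{tr}(QF(z))>0$. The matrix $F(z)QF(z)-Q$ is positive definite. For $q(t)=(t-z)^TQ(t-z)$ and $s$ in a small ball $O_z$ around $z$, we therefore have

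$$P_mq(s)-q(s)=q(M(s))-q(s)+\operatorname{tr}(QF(s))/m\ge c/m.$$

Setting $q$ to zero outside the unit ball around $z$ changes $P_mq$ on $O_z$ by $O(e^{-cm})$, by (3·3) and the Cauchy–Schwarz inequality. Optional stopping for this bounded function shows that the mean exit time from $O_z$ is at most $Cm$. By the Markov property, a sojourn in $O_z$ exceeds $m^2$ steps with probability at most $Ce^{-cm}$.

Shrink these balls so that they avoid the wells and each $M(O_z)$ is at positive distance from the other balls $O_{z'}$. Call a point of $\{H\le\ell\}$ *ordinary* if it lies in no well and no $O_z$. Choose $\delta>0$ with $|\nabla H|^2\ge6\delta$ at ordinary points. Choose also noncritical values $\ell_1<\cdots<\ell_L=\ell$, with gaps at most $\delta$ and $\ell_1<\min H$.

By (3·2) and compactness, there is $\eta>0$ such that every step $s\to t$ with $H(s)\le\ell$ and $|t-M(s)|\le\eta$ has three properties:

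* it leaves no well and no set $\{H\le\ell_i\}$;
* it does not pass from one ball $O_z$ to another;
* if $s$ is ordinary, then $H(t)\le H(s)-2\delta$.

Along such steps, $\min\{i:H\le\ell_i\}$ never increases, and it decreases after each ordinary point. There are thus at most $L$ ordinary instants and at most $L+1$ sojourns in the balls $O_z$.

Outside an event of probability $Cm^3e^{-cm}$, the first $m^3$ steps are all of this kind and no sojourn exceeds $m^2$ steps. For large $m$ the chain is then in $U$ at time $m^3$.

Finally, (4·3) follows from (4·2) when $n<m^3$. When $n\ge m^3$, combine the first assertion with Lemma 4, at a noncritical level above $\max_{U_x}H$ and below all the local minima higher than $x$. ■

Put $\pi_m^x=\pi_m(\cdot\mid U_x)$ and $w_x(m)=e^{2mH(x)}\pi_m(U_x)$.

**Lemma 6** *For every local minimum $x$, in total variation,*

$$\sup_{s\in U_x}\|P_m^{m^2}(s,\cdot)-\pi_m^x\|\le Ce^{-cm}. \tag{4·4}$$

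*Furthermore, for some constant $b_x$,*

$$w_x(m)=w_x+b_x/m+O(m^{-2}),\qquad w_x=[\det(I-F(x)^2)]^{-1/2}. \tag{4·5}$$

*Proof.* Let $\bar P$ be the kernel on $U_x$ obtained by refusing the moves that leave $U_x$. It is reversible for $\pi_m^x$, and

$$\int|t-x|^2\bar P(s,dt)\le\lambda^2|s-x|^2+C/m.$$

Let $S$ be the ball of radius $R/\sqrt m$ around $x$. For a large fixed $R$, both $\bar P^{m-1}(s,S)$ and $P_m(x,S)$ are at least $1/2$. For $s,t\in S$,

$$\frac{P_m(s,dt)}{P_m(x,dt)}=e^{m[(s-x)\cdot t-B(s)+B(x)]}\ge e^{-3R^2/2},$$

because $\nabla B(x)=x$ and $F\le I$ on $U_x$. Hence the Dobrushin coefficient of $\bar P^m$ is at most $1-c$. Taking the $m$-th power and using (4·2) proves (4·4).

For (4·5), put $\gamma_m^{-1}=\int e^{-m|u|^2}du$. Since $(s-u)\cdot(t-u)=|u-\frac{s+t}2|^2-\frac14|s-t|^2$, identity (3·5) gives two expressions for one measure $\Lambda$ on triples $(s,t,u)$:

$$\Gamma_m(ds,dt)\,\gamma_me^{-m|u-\frac{s+t}2|^2}du=\gamma_me^{-2mH(u)}e^{-m|s-t|^2/4}P_m(u,ds)P_m(u,dt)\,du.$$

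The left side shows that $\Lambda\{s\in U_x\}=\pi_m(U_x)$. For $s\in U_x$, the point $(s+M(s))/2$ is within $(1+\lambda)\rho/2$ of $x$. So the left side and (3·3) also give

$$\Lambda\{s\in U_x,\ u\notin U_x\}\le Ce^{-cm}\pi_m(U_x).$$

The right side and (4·2) give $\Lambda\{u\in U_x,\ s\notin U_x\}\le Ce^{-2mH(x)-cm}$. Therefore

$$w_x(m)[1+O(e^{-cm})]=\gamma_m\int_{U_x}e^{-2m[H(u)-H(x)]}\alpha_m(u)\,du+O(e^{-cm}),$$

where $\alpha_m(u)=\iint e^{-m|s-t|^2/4}P_m(u,ds)P_m(u,dt)$.

Let $\chi_u$ be the characteristic function of $P_1(u,\cdot)$, and let $\xi\sim\mathcal N(0,I/2)$. Then $\alpha_m(u)=\mathbb E|\chi_u(\xi/\sqrt m)|^{2m}$. Since $|\chi_u|^2$ is even, for $|\xi|\le m^{1/8}$ we have

$$|\chi_u(\xi/\sqrt m)|^{2m}=e^{-\xi^TF(u)\xi}\Big\{1+\frac{\kappa_u(\xi)}m+O\Big(\frac{|\xi|^6+|\xi|^8}{m^2}\Big)\Big\},$$

with a quartic form $\kappa_u$ smooth in $u$. Larger values of $\xi$ contribute less than any power of $1/m$. Thus, uniformly on $U_x$,

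$$\alpha_m(u)=[\det(I+F(u))]^{-1/2}+\beta(u)/m+O(m^{-2}),$$

with $\beta$ smooth. Laplace's expansion, with $\nabla^2H(x)=I-F(x)$, now gives (4·5). ■

### 4·3 *Weak convergence of the MCEM*

The measures $\pi_m$ and $\pi_{m+1}$ may be carried by different lattices, so their $L^2$ norms cannot be compared. We therefore keep only the masses of the wells when $m$ changes.

Fix the height $\ell$ of some local minimum. Let $X$ be the set of local minima of that height, and let $U_X=\bigcup_{x\in X}U_x$. For a measure $\mu$ of mass at most one, put

$$r_x(\mu)=\frac{\mu(U_x)}{w_x(m)},\qquad \Psi_m(\mu)=\sum_{x\in X}w_x(m)\,[r_x(\mu)-\bar r(\mu)]^2.$$

The centring $\bar r$ and an exponent $E$ are chosen as follows.

* If $\ell>\min H$, set $\bar r=0$ and $E=D$.
* If $\ell=\min H$, set $\bar r(\mu)=\mu(U_X)/\sum_{x\in X}w_x(m)$ and $E=D^*$. Here $D^*$ is the least number $\ge D$ such that one component of $\{H\le\min H+D^*\}$ contains all the global minima.

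By (4·5), uniformly in $\mu$,

$$|\Psi_{m+1}(\mu)-\Psi_m(\mu)|\le Cm^{-2}. \tag{4·6}$$

**Lemma 7** *If $\mu$ is carried by $U_X$, then for all $n\ge0$,*

$$\Psi_m(\mu P_m^n)\le\frac{\Psi_m(\mu)}{1+c\,ne^{-2Em}}+Ce^{-cm}.$$

*Proof.* Write $\mu'=\mu P_m^n$ and $a=ne^{-2Em}$. If $n<m^3$, then $a$ is exponentially small. So is the change in the mass of each well, by (4·2), and the claim follows.

Assume now that $n\ge m^3$. Put $n'=n-m^2$ and

$$\varphi_0=\sum_{x\in X}r_x(\mu)1_{U_x},\qquad\varphi=P_m^{n'}\varphi_0.$$

Both functions take values in $[0,C]$. By (4·4) and reversibility, $\mu'$ is within $Ce^{-cm}$ of the measure $e^{2m\ell}\varphi\,\pi_m$.

As $n'\ge m^2$, (4·4) also shows that $\varphi$ is constant on each well up to $Ce^{-cm}$. We find this constant by averaging against $\pi_m^x$. For $x\in X$ it is $r_x(\mu')$. For a well with $H(x)<\ell$ it is zero, because $\pi_m^x\varphi\le e^{-2m\ell}/\pi_m(U_x)\le Ce^{-cm}$. Since $R_x(U_x^c)\le Ce^{-cm}$, the number $R_x\varphi$ equals the same constant up to $Ce^{-cm}$.

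If $\ell>\min H$, each $x\in X$ is joined to a lower minimum within $\{H\le\ell+E\}$. If $\ell=\min H$, any two points of $X$ are joined within that set. In either case, Lemma 3 gives

$$\Psi_m(\mu')\le Ce^{2m(\ell+E)}\mathcal E_m(\varphi)+Ce^{-cm}. \tag{4·7}$$

For $0\le v\le1$ we have $n'(1-v)v^{2n'}\le1-v^{2n'}$. By Lemma 1 and the spectral theorem in $L^2(\pi_m)$,

$$n'\mathcal E_m(\varphi)\le\|\varphi_0\|^2-\|\varphi\|^2.$$

Put $V(\mu)=\sum_{x\in X}w_x(m)r_x(\mu)^2$. Then $e^{2m\ell}\|\varphi_0\|^2=V(\mu)$ and $e^{2m\ell}\|\varphi\|^2\ge V(\mu')-Ce^{-cm}$.

If $\ell>\min H$, then $V=\Psi_m$. Otherwise $V(\mu)-\Psi_m(\mu)=\mu(U_X)^2/\sum_{x\in X}w_x(m)$, and $\mu'(U_X)=\mu(U_X)+O(e^{-cm})$ by (4·3). In both cases,

$$n'e^{2m\ell}\mathcal E_m(\varphi)\le\Psi_m(\mu)-\Psi_m(\mu')+Ce^{-cm}.$$

Together with (4·7) and $n'\ge n/2$, this yields $(1+ca)\Psi_m(\mu')\le\Psi_m(\mu)+C(1+a)e^{-cm}$, which proves the claim. ■

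**Theorem 1** *Assume that the following conditions hold.*

1. *The complete-data density has the form (3·1), and Hypothesis 1 is satisfied.*
2. *The likelihood has at least one non-global local maximum.*
3. *The sequence $(m_k)$ is nondecreasing and unbounded.*

*Let $X^*$ be the set of global maximizers of $g(y;\cdot)$. Then, for any starting value, the distance from the MCEM iterate $\theta_k$ to $X^*$ tends to zero in probability if and only if*

$$\sum_{k\ge1}e^{-2Dm_k}=\infty. \tag{4·8}$$

*If moreover $\sum_ke^{-2D^*m_k}=\infty$, then the law of $\theta_k$ converges weakly to*

$$\frac{\sum_{x\in X^*}w_x\delta_x}{\sum_{x\in X^*}w_x},\qquad w_x=[\det(I-F(x)^2)]^{-1/2}.$$

*Proof.* Let $N_m\ge0$ be the number of iterations using $m$ imputations, and put $\zeta_m=\theta_{N_1+\cdots+N_m}$. The kernel from $\zeta_{m-1}$ to $\zeta_m$ is $P_m^{N_m}$. The series (4·8) equals $\sum_mN_me^{-2Dm}$.

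*Tightness.* By Hypothesis 1(c), from any late time on, $|\theta_k|^2$ is a nonnegative supermartingale until it enters a fixed ball. Hence almost surely $|\theta_k|$ does not tend to infinity.

Given $\varepsilon>0$, choose a noncritical $\ell$ such that, with probability at least $1-\varepsilon$, we have $H(\theta_k)\le\ell$ infinitely often. Apply Lemma 4 at the first such time after $j$, and let $j\to\infty$. This gives $\limsup_k\Pr\{H(\theta_k)>\ell\}\le\varepsilon$.

*Sufficiency.* Under (4·8), $N_m\ge m^3$ for infinitely many $m$. Along these values, tightness and Lemma 5 give $\Pr\{\zeta_m\in U\}\to1$. The errors in (4·3) are summable in $m$. So, almost surely, $\zeta_m$ eventually lies in wells of nonincreasing height, and this height is eventually constant.

Fix a height $\ell>\min H$, with its set $X$, and a large integer $j$. Let $\mu_m$ be the law of $\zeta_m$ restricted to the event $\{\zeta_i\in U_X \text{ for } j\le i\le m\}$. Lemma 7 and (4·6) give

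$$\Psi_m(\mu_m)\le\frac{\Psi_{m-1}(\mu_{m-1})}{1+cN_me^{-2Em}}+Cm^{-2}. \tag{4·9}$$

Here $E=D$, so the product of the denominators diverges. Thus $\Psi_m(\mu_m)\to0$, and the mass of $\mu_m$ tends to zero.

The eventual height is therefore $\min H$ almost surely. By (4·3), $\Pr\{\theta_k\in U_{X^*}\}\to1$ along all iterations. Since $\rho$ is arbitrarily small, convergence in probability follows.

*The limiting law.* Take $\ell=\min H$, and take $j$ so large that every $\mu_m$ has mass at least $1-\varepsilon$. Now (4·9) holds with $E=D^*$, so again $\Psi_m(\mu_m)\to0$.

If $m_k=m$, the law of $\theta_k$ dominates $\mu_{m-1}P_m^n$ for some $n\le N_m$. This measure gives $U_{X^*}$ mass at least $1-\varepsilon-o(1)$. By Lemma 7 and (4·6), its $\Psi_m$ tends to zero uniformly in $n$. Letting $\varepsilon\to0$ and using (4·5), we obtain

$$\Pr\{\theta_k\in U_x\}\longrightarrow w_x\Big/\sum_{x'\in X^*}w_{x'},\qquad x\in X^*.$$

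*Necessity.* Suppose that the series (4·8) converges. Let $x$ have depth $D$, put $\ell=H(x)$, and let $W$ be the component of $\{H<\ell+D\}$ containing $x$. By the definition of depth, $W$ contains no lower minimum. Let $U'$ be the union of the wells of height $\ell$ whose centres lie in $W$. By the choice of $\rho$, we have $U'\subset W$, and any well of height at most $\ell$ that meets $W$ is part of $U'$.

Start from $\zeta_{m-1}$ in a well $U_{x'}\subset U'$. If $N_m\le m^2$, the chain stays there except with probability $Ce^{-cm}$. Otherwise, after $m^2$ steps its law is within $Ce^{-cm}$ of $\pi_m^{x'}\le Ce^{2m\ell}\pi_m$.

To leave $W$ afterwards, the chain must make a step whose segment meets $\{H\ge\ell+D\}$. Starting from $\pi_m^{x'}$, this has probability at most $CN_me^{-2Dm}$, by invariance of $\pi_m$ and Lemma 2. Combining this with (4·3),

$$\sup_{s\in U'}\Pr\{\zeta_m\notin U'\mid\zeta_{m-1}=s\}\le CN_me^{-2Dm}+Ce^{-cm}.$$

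Choose a large $j$ with $N_j\ge1$ such that these bounds, summed over $m>j$, total less than $1/2$. The measures $P_j(s,\cdot)$ are all equivalent and $P_j(x,U_x)>0$. So $\Pr\{\zeta_j\in U_x\}>0$ whatever the starting value. With positive probability, therefore, $\zeta_m\in U'$ for all $m\ge j$, and convergence to $X^*$ fails. ■

**Remark 1.** The schedule $m_k=\lceil\kappa\log(k+1)\rceil$ succeeds exactly when $\kappa\le1/(2D)$, the critical value included. No schedule growing like a positive power of $k$ succeeds. If every local maximum is global, the sufficiency and limiting-law arguments remain valid with any positive number in place of $D$.

**Remark 2.** Let $J=I-F(x)$ be the observed information at $x$. The limiting weights of MEM are proportional to $(\det J)^{-1/2}$, by Theorem 1 of [GY]. Those of MCEM are proportional to $[\det J\,\det(2I-J)]^{-1/2}$. The two algorithms select the same points, but in general with different probabilities.

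## 5 Non-Gaussian complete data

Consider a natural exponential family on $\mathbb R^p$ with densities $e^{\theta\cdot t-A(\theta)}$. We assume that it is *regular*: the natural parameter space is open, and the base measure is not carried by a hyperplane. Then $\nabla A$ is a diffeomorphism onto an open convex set of means. On this set the Legendre transform $A^*$ is smooth with positive definite Hessian, and $\nabla A^*=(\nabla A)^{-1}$ (Barndorff-Nielsen, 1978, Ch. 9).

In the *unlabelled two-sample model*, one sample of size $n$ is drawn with the unknown parameter $\theta$. An independent control sample of size $n$ is drawn with a known parameter $\theta^\circ$. The two samples are presented in an order decided by a fair coin, which is the only missing datum. Let $a$ and $b$ be the two sample means, in the order presented. Up to a factor depending only on $y$,

$$f(y,z;\theta)=\exp\{n[(\theta-\theta^\circ)\cdot T(z)-A(\theta)+A(\theta^\circ)]\},\qquad T(z)\in\{a,b\}. \tag{5·1}$$

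For a Gaussian family this is an instance of (3·1) with $T$ bounded.

**Theorem 2** *Consider a regular natural exponential family that is not a family of Gaussian laws with fixed covariance. There exist $\theta^\circ$, a nonempty open set $\mathcal O$ of pairs of means, and constants $\kappa>0$ and $n_0$ with the following property.*

*In the unlabelled two-sample model with $n\ge n_0$ and $(a,b)\in\mathcal O$, for every schedule and every starting value,*

$$\liminf_{k\to\infty}\Pr\Big\{g(y;\theta_k)\le e^{-\kappa n}\sup_\theta g(y;\theta)\Big\}>0.$$

*Moreover there is $\rho_1>0$, depending on $n$ and the data, such that this probability tends to one whenever $\sum_ke^{-\rho_1m_k}=\infty$.*

*Proof.* *Choice of the data.* If $A^*$ were quadratic, then $A$ would be quadratic and the family Gaussian. So the third derivative of $A^*$ is negative in some direction $v$ at some mean $t_0$. Put

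$$\theta^\circ=\nabla A^*(t_0),\qquad K(t)=A^*(t)-\theta^\circ\cdot t+A(\theta^\circ),\qquad\psi(x)=\frac{d}{dx}K(a+x(b-a)),\quad 0\le x\le1.$$

The function $K$ is strictly convex, with its minimum at $t_0$. First take $a=t_0-\varepsilon v$ and $b=t_0+\varepsilon'v$, with $\varepsilon,\varepsilon'>0$ small and $K(a)=K(b)$. Then $\psi'>0$ and $\psi''<0$ on $[0,1]$, and $\psi$ has a zero $x^\circ\in(0,1)$. By strict concavity,

$$2\int_0^{x^\circ}|\psi|=2\int_{x^\circ}^1\psi>(1-x^\circ)\psi(1).$$

Increasing $\varepsilon'$ slightly, we obtain

$$K(b)>K(a),\qquad 2\int_0^{x^\circ}|\psi|>(1-x^\circ)\psi(1). \tag{5·2}$$

All these properties persist on the closure of a small neighbourhood $\mathcal O$ of $(a,b)$. By continuity, the constants $\kappa,\delta,L,n_0$ below can be chosen uniformly on $\mathcal O$.

*The chain.* Let $x_k$ be the proportion of imputations with $T=b$ at iteration $k$. Then $\theta_k=\nabla A^*(a+x_k(b-a))$. Given $x_k=x$, the variable $m_{k+1}x_{k+1}$ is binomial with success probability $q(x)=1/(1+e^{-n\psi(x)})$.

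If $x_k\le x^\circ$, the term $T=a$ is the larger of the two terms (5·1) at $\theta_k$. Hence $g(y;\theta_k)\le2e^{nK(a)}$, while $\sup_\theta g(y;\theta)\ge e^{nK(b)}$. For suitable $\kappa$ and $n_0$, it is therefore enough to bound $\Pr\{x_k\le x^\circ\}$ from below.

*A potential.* The function $u=\max(-\psi,0)$ is convex and vanishes on $[x^\circ,1]$. Thus $u(x)=\int(r-x)^+\sigma(dr)$ for a finite positive measure $\sigma$ on $(0,x^\circ]$. Define

$$G(x)=\int r\min(x,r)\,\sigma(dr).$$

This function is continuous and nondecreasing, with $G(0)=0$ and $G(x^\circ)=2\int_0^{x^\circ}|\psi|$. It satisfies

$$G(x')-G(x)\le x'u(x),\qquad x,x'\in[0,1]. \tag{5·3}$$

To see this, compare the integrands for a fixed $r$. If $x\ge r$, the left one is nonpositive. If $x<r$, put $x''=\min(x',r)$; then $r(x''-x)\le x''(r-x)\le x'(r-x)$.

By (5·2), we can choose $0<\delta<x^\circ/2$ such that

$$\beta:=G(x^\circ-\delta)-G(\delta)\ >\ \alpha:=(1-x^\circ+2\delta)\psi(1).$$

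Choose an integer $L$ with $L\delta\,u(x^\circ-\delta)\ge\beta$. Increase $n_0$ so that, for $n\ge n_0$, we have $q(x^\circ-\delta)\le\delta/2$ and

$$\rho_0:=n\beta-L\log2\ >\ \rho_1:=n\alpha+\log2.$$

*Escapes from the wrong mode.* Say that an *escape starts at $j$* if $x_j\le\delta$ and the chain then reaches $[x^\circ-\delta,1]$ before its next visit to $[0,\delta]$. On this event,

$$\sum_{i=j}^{j+L-1}x_{i+1}u(x_i)\ge\beta.$$

Indeed, if the escape takes at most $L$ steps, this follows by summing (5·3). If it takes longer, each of the $L$ terms is at least $\delta u(x^\circ-\delta)$.

Put $m=m_{j+1}$. For $i\ge j$ we have $m_{i+1}\ge m$, so Jensen's inequality gives

$$\mathbb E\big[e^{nm\,u(x_i)x_{i+1}}\mid x_i=x\big]\le\big[1-q(x)+q(x)e^{nu(x)}\big]^m\le2^m.$$

Successive conditioning and Markov's inequality now yield

$$\Pr\{\text{an escape starts at }j\mid x_j\}\le e^{-\rho_0m_{j+1}}. \tag{5·4}$$

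*Returns to the wrong mode.* From any state, an imputation gives $T=a$ with probability at least $e^{-n\psi(1)}/2$. Suppose that $m=m_{j+1}\ge1/\delta$. With probability at least $e^{-\rho_1m}$, the first $\lceil m(1-x^\circ+\delta)\rceil$ imputations all give $T=a$, and then $x_{j+1}\le x^\circ-\delta$. The conditional mean of $x_{j+2}$ is in that case at most $\delta/2$. Hence

$$\Pr\{x_{j+2}\le\delta\mid x_j\}\ge\tfrac12e^{-\rho_1m_{j+1}}. \tag{5·5}$$

*Conclusion.* Suppose first that $\sum_ke^{-\rho_1m_k}=\infty$, and fix $R>1$. For large $k$, choose $j=j(k)$ such that

$$R\le\sum_{i=j+1}^ke^{-\rho_1m_i}\le R+1.$$

Then $j(k)\to\infty$. Apply (5·5) to consecutive pairs of steps. Since the schedule is nondecreasing, the chain avoids $[0,\delta]$ throughout $[j,k]$ with probability at most $e^{-(R-1)/4}$.

If the chain visits $[0,\delta]$ in this window and $x_k\ge x^\circ-\delta$, then an escape starts in $[j,k-1]$. By (5·4),

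$$\Pr\{x_k\ge x^\circ-\delta\}\le e^{-(R-1)/4}+(R+1)e^{-(\rho_0-\rho_1)m_j}.$$

Letting $k\to\infty$ and then $R\to\infty$ shows that this probability tends to zero.

Suppose finally that $\sum_ke^{-\rho_1m_k}<\infty$. Choose $j$ with $\sum_{i>j}e^{-\rho_0m_i}<1/2$. The event $x_j=0$ has positive probability. Given this event, (5·4) shows that $x_k<x^\circ-\delta$ for all $k\ge j$ with probability at least $1/2$. ■

**Remark 3.** For large $n$, the event $(a,b)\in\mathcal O$ has positive probability under every $\theta$. This follows from the law of large numbers and the equivalence of the members of the family.

The failure is not caused by degenerate critical points. These points correspond to the solutions of $\log\{x/(1-x)\}=n\psi(x)$, and one is degenerate only if $nx(1-x)\psi'(x)=1$. The second equation forces $\min(x,1-x)$ to be of order $1/n$. The two sides of the first are then of orders $\log n$ and $n$, which is impossible for large $n$.

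**Remark 4.** Theorem 2 gives one bad missing-data mechanism for each non-Gaussian family. It does not say that MCEM fails for every mechanism.

## 6 Examples

**Example 1: hidden rotations and Gaussian random effects**

Let $Y_i=Z_i\theta+\sigma\varepsilon_i$ for $i=1,\ldots,n$. Here the $\varepsilon_i$ are standard Gaussian vectors, $\sigma$ is known, and the $Z_i$ are hidden orthogonal matrices with a known law. This includes the symmetric mixture of two Gaussians and multi-reference alignment. The complete-data Hessian is $-nI/\sigma^2$ and $T$ is bounded, so only part (a) of Hypothesis 1 has to be checked. The same holds for full-rank Gaussian regression with known variance and hidden signs or shuffled responses.

For an unbounded case, let $Z\sim\mathcal N(\theta,I)$, and let the density of $y$ given $z$ be $e^{-V(z)}$. Assume that $V$ is $C^1$, that $\nabla V$ grows at most polynomially, and that $z\cdot\nabla V(z)\ge c|z|^2-C$. Then $e^{-V}$ is integrable, which gives Hypothesis 1(b). Integration by parts under $h(\cdot|y;\theta)$ gives $\mathbb E[Z\cdot(Z-\theta+\nabla V(Z))]=p$, whence

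$$(1+2c)\,\mathbb E|Z|^2\le|\theta|^2+2p+2C.$$

So Hypothesis 1(c) holds with $\bar m=1$.

A mixture with several free means is not covered by (3·1), because its complete-data Hessian depends on the labels.

**Example 2: two unlabelled Poisson samples**

Take a control sample with mean 1, so that $K(t)=t\log t-t+1$. For $0<a<1<b$ the function $\psi$ is strictly concave, and (5·2) reads

$$K(b)>K(a),\qquad 2K(a)>(b-1)\log b.$$

Let the observed means be $a=0.28$ and $b=2$. Then $K(a)\approx0.364$, $K(b)\approx0.386$ and $(b-1)\log b\approx0.693$, so both inequalities hold.

For large $n$ the maximum likelihood estimate of the unknown mean is close to 2. By the proof of Theorem 2, no schedule makes MCEM converge to it in probability. Under every sufficiently slow schedule, the MCEM estimate of the mean is below 1 with probability tending to one.
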